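# Towards Blackwell Optimality, One Retraction at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A consistent learner of a Blackwell optimal policy is eventually right, but it may first withdraw several recommendations. We ask how many. Boone and Tuynman showed that the communicating Markov decision processes (MDPs) on which a recommendation can be declared final are the same at every order of optimality. We show that this is the first case of a general law: the MDPs on which a learner can certify that at most $k$ retractions remain are the same at all orders $n\ge k-1$. With $S$ states, this threshold is sharp for $1\le k<S$. We then determine the worst-case expected number of retractions as $S$ and the number $A$ of actions grow. It is $(1+o(1))S\ln A$ for gain optimality. For bias optimality and every higher order it is $(1+o(1))S^2A$, one retraction per parameter of the model.

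## 1 INTRODUCTION

A learner that cannot be sure of its policy still has to recommend one, and may later have to take it back. Consider the problem of Figure 1, which has two unknown numbers.

| | stay | move to the other state |
|---|---|---|
| state 1 | $1/2$ | $0$ |
| state 2 | $1/2+x$ | $1/2+y$ |

*Figure 1: Mean rewards of a deterministic MDP. The parameters $x,y$ are small and unknown.*

For the gain, only $x$ matters. The learner can recommend (stay, move), and switch to (move, stay) if it ever detects that $x>0$. One retraction is enough.

For the bias, $y$ matters too. When $x=0$, the best policy is (stay, move) if $y>0$ and (stay, stay) if $y<0$. At $x=y=0$ the learner settles on one of the two. A tiny $y$ of the unfavourable sign goes unnoticed for a long time, and then forces a retraction. A much tinier $x>0$ forces a second one later still.

So, does every further order of optimality cost more retractions?

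We give two answers. On a given model, each further order can cost a further retraction, but a budget of $k$ retractions never distinguishes the orders from $k-1$ upwards. In the worst case over models there are asymptotically only two prices: one for the gain, and a much larger one shared by all other orders.

## 2 PRELIMINARIES

### 2.1 MDPs and High Order Optimalities

There are $S$ states, and $A\ge2$ actions in each state. A **model** $M=(r,p)$ gives each pair $z=(s,a)$ a Bernoulli reward of mean $r(z)$ and a transition law $p(z)$, seen as a row vector. It has $S^2A$ free parameters. We write $\mathcal M$ for the set of **communicating** models, in which every state can be reached from every other under some policy. It carries the sup-norm. The set of deterministic stationary policies is $\Pi$.

A policy $\pi$ has a transition matrix $P^\pi$ and a reward vector $r^\pi$. For small $\rho>0$, its discounted value expands as

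$$V^\pi_\rho:=\big((1+\rho)I-P^\pi\big)^{-1}r^\pi=\sum_{m\ge-1}\rho^m h^\pi_m .$$

Here $h^\pi_{-1}$ is the **gain**, $h_0^\pi$ is the **bias**, and $(P^\pi-I)h^\pi_{m+1}=h^\pi_m$ for $m\ge0$.

A policy is **Blackwell optimal** if it maximizes $V_\rho$ at every state for all small $\rho$. Such policies exist, and on $\mathcal M$ their gain is constant. A policy is **$n$-optimal** if it shares $h_{-1},\dots,h_n$ with them. These sets are denoted $\Pi^\star_\infty(M)$ and $\Pi^\star_n(M)$. Orders $-1$ and $0$ are gain and bias optimality. See Puterman (1994, Chapters 8–10).

For $\pi$ of constant gain and $m\ge0$, the **gaps** are

$$\Delta^\pi_m(s,a):=h^\pi_m(s)+h^\pi_{m-1}(s)-p(s,a)h^\pi_m-\mathbf 1_{m=0}\,r(s,a).$$

They vanish on the pairs played by $\pi$. If $\pi$ is Blackwell optimal, the first non-zero gap of any pair is positive. Expanding $((1+\rho)I-P^\sigma)V^\pi_\rho-r^\sigma$ gives, for every policy $\sigma$,

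$$V^\pi_\rho-V^\sigma_\rho=\big((1+\rho)I-P^\sigma\big)^{-1}\sum_{m\ge0}\rho^m\Delta^\pi_m(\cdot,\sigma(\cdot)).\tag{1}$$

### 2.2 Identification with Retractions

An algorithm, possibly randomized, explores the unknown model along one trajectory. At each time $t\ge1$ it recommends some $\hat\pi_t\in\Pi$. It is **consistent at order $n$** if $\Pr^M(\hat\pi_t\notin\Pi^\star_n(M))\to0$ for all $M\in\mathcal M$.

A **retraction** is a time $t$ with $\hat\pi_{t+1}\ne\hat\pi_t$. Let $N_\tau$ be the number of retractions at times $t\ge\tau$, and let $N:=N_1$.

**Definition 1 (Certifiability).** A model $M$ is **$k$-certifiable at order $n$** if some algorithm consistent at order $n$ has stopping times $(\tau_\delta)_{\delta>0}$ such that, for every $\delta$:

1. $\Pr^{M'}(\tau_\delta<\infty,\ N_{\tau_\delta}>k)\le\delta$ for all $M'\in\mathcal M$;
2. $\Pr^M(\tau_\delta<\infty)=1$.

At time $\tau_\delta$ the learner promises to change its mind at most $k$ more times. By consistency, a recommendation that is kept forever is almost surely optimal.

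**Definition 2 (Retraction complexity).** Set $\mathsf R_n:=\inf\sup_{M\in\mathcal M}\mathbb E^M[N]$, where the infimum is over algorithms consistent at order $n$.

### 2.3 Related Works

Identification of Blackwell optimal policies was studied by Boone and Gaujal (2023) for deterministic transitions. The closest work is that of Boone and Tuynman (2025). They construct consistent algorithms at every order. They also prove that a consistent algorithm can be stopped with a correctness guarantee exactly on the models with a unique Bellman optimal policy, whatever the order. This *degeneracy collapse* is the case $k=0$ of our Theorem 1, and Section 4 extends their *shattering* perturbation to higher orders. Yu and Heidt (2026) give model-free algorithms with eventual gain and near-bias optimality in multichain MDPs. These are guarantees on convergence or stopping, and we know of no earlier bound on retractions for these problems.

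Counting mind changes is classical in inductive inference. Their number is governed by topological ranks, such as the accumulation order (Luo and Schulte, 2005) and Hertling's level of discontinuity (see de Brecht, 2013). Mourad (2026) studies a rank for multivalued maps. In statistics, Kelly and Mayo-Wilson (2010) use nested perturbations to force any consistent causal learner to reverse its conclusions repeatedly, and they relate retractions to Ockham's razor.

The tools of Sections 3.1 and 3.2 adapt these ideas, and we do not claim them as new. The random priority rule of Section 5.1 is likewise a familiar device from online algorithms, close to randomized paging (Fiat et al., 1991).

### 2.4 Contributions

Section 3 reduces certifiability to a topological depth and states our two theorems. Section 4 proves that $k$-certifiability does not depend on the order $n\ge k-1$. Section 5 determines $\mathsf R_n$, with its leading constant, at every order. It also shows that the separation between gain and bias persists when all transition probabilities are nearly uniform.

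## 3 CONSISTENT ALGORITHMS AND THE DEPTH OF A MODEL

### 3.1 An Algorithm that Rarely Retracts

**Definition 3 (Depth).** Let $D^n_0:=\mathcal M$. Let $D^n_{k+1}$ be the set of $M\in D^n_k$ such that no policy is $n$-optimal throughout a neighbourhood of $M$ in $D^n_k$. The **depth** of $M$ at order $n$ is the largest $k$ with $M\in D^n_k$.

By induction on $k$, these sets are closed in $\mathcal M$, and $D^n_k\subseteq D^{n'}_k$ for $n\le n'$. Each step loses a dimension, which bounds the depth.

**Lemma 1.** *For $-1\le n\le\infty$, every depth is at most $S^2A-1$.*

Our algorithm plays uniformly random actions, so it samples every pair infinitely often. Fix $\eta\in(0,1)$. **Stage $j$** occurs when every pair has been sampled $\nu_j$ times. Let $\hat M_j$ be the empirical model built from the first $\nu_j$ samples of each pair. By Hoeffding's inequality, we can choose $\nu_1<\nu_2<\cdots$ such that

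$$\Pr{}^M\big(\|\hat M_j-M\|>4^{-j}\big)\le\eta2^{-j}\quad\text{for all }M\in\mathcal M.$$

Set $B_j:=\{M'\in\mathcal M:\|M'-\hat M_j\|\le2\cdot4^{-j}\}$.

> **Algorithm 1: RAZOR$(n,\eta)$.** Start with any recommendation. At each stage $j$ with $B_j\neq\emptyset$:
> 1. Let $k_j$ be the largest depth of a model in $B_j$.
> 2. Let $\Pi_j$ be the set of policies that are $n$-optimal throughout $B_j\cap D^n_{k_j}$.
> 3. If $\Pi_j$ is non-empty and does not contain the current recommendation, switch to an element of $\Pi_j$.

**Proposition 1.** *RAZOR$(n,\eta)$ is consistent at order $n$, and $\mathbb E^M[N]\le S^2A+2\eta$ for all $M$. It $k$-certifies every model outside $D^n_{k+1}$.*

### 3.2 Forcing Retractions

All our lower bounds use the following lemma. It is proved in Appendix A, together with the two results above.

**Lemma 2 (Forcing).** *Fix an algorithm consistent at order $n$ and a stopping time $\tau$. The functions*

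$$\varphi_k(M):=\Pr{}^M(\tau<\infty,\ N_\tau\ge k),\qquad\psi(M):=\mathbb E^M[N]$$

*are lower semicontinuous. Suppose that $\Pi^\star_n(M)\subseteq Q_1\cup\dots\cup Q_\ell$. Suppose also that for each $i$ there are models $M_{i,j}\to M$, as $j\to\infty$, with no $n$-optimal policy in $Q_i$. Then*

$$\sup_{i,j}\varphi_{k+1}(M_{i,j})\ge\frac{\varphi_k(M)}{\ell},\qquad\sup_{i,j}\psi(M_{i,j})\ge\psi(M)+\frac1\ell .$$

**Proposition 2.** *A model is $k$-certifiable at order $n$ if and only if it lies outside $D^n_{k+1}$.*

*Proof.* One direction is Proposition 1. For the other, let $M\in D^n_{k+1}$ and let $\tau$ be $\Pr^M$-almost surely finite. Lemma 2 applies at any point of $D^n_{l+1}$, with the singletons of $\Pi$ as the sets $Q_i$ and with $M_{i,j}\in D^n_l$. Applying it $k+1$ times gives $\sup_{\mathcal M}\varphi_{k+1}\ge|\Pi|^{-k-1}$. So Definition 1 fails for smaller $\delta$. ∎

In particular, the $0$-certifiable models are the non-degenerate models of Boone and Tuynman. Indeed, a certificate with no retraction gives a correct policy with probability at least $1-\delta$. Conversely, they show that a non-degenerate model has a policy that is optimal on a whole neighbourhood, that is, it has depth $0$.

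### 3.3 Main Results

> **Theorem 1 (Graded collapse).**
> 1. *For every $k\ge0$, the set of $k$-certifiable models is the same at all orders $k-1\le n\le\infty$.*
> 2. *For $S\ge2$, there is a model whose depth at order $n$ is exactly $n+2$, for all $-1\le n\le S-2$. Hence, for $1\le k<S$, strictly more models are $k$-certifiable at order $k-2$ than at order $k-1$.*

> **Theorem 2 (Retraction complexity).** *Let $H_A:=\sum_{a=1}^A1/a$. Then*
> $$S(H_A-1)\le\mathsf R_{-1}\le S\ln A,$$
> *and for every $0\le n\le\infty$,*
> $$\Big(1-\frac5{\sqrt S}\Big)S^2\Big(A-\frac32\Big)\le\mathsf R_n\le S^2A .$$

Thus $\mathsf R_{-1}\sim S\ln A$ and $\mathsf R_0\sim\mathsf R_\infty\sim S^2A$ as $\min(S,A)\to\infty$. The next two sections prove these theorems.

## 4 THE GRADED COLLAPSE

### 4.1 Duels

Call $(M,\pi,z)$ a **duel** if:

- all transition probabilities of $M$ are positive;
- the pair $z=(s,a)$ is not played by $\pi$;
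- $\Delta^\pi_0>0$ at every other pair not played by $\pi$.

Write $\pi'$ for the policy obtained from $\pi$ by playing $a$ at $s$.

**Lemma 3.** *In a duel, let $-1\le n<\infty$ and consider $(\Delta^\pi_0(z),\dots,\Delta^\pi_{n+1}(z))$. If its first non-zero entry is positive, then $\Pi^\star_n=\{\pi\}$. If that entry is negative, then $\pi\notin\Pi^\star_n$. If all entries vanish, then $\Pi^\star_n=\{\pi,\pi'\}$.*

*Proof.* As $\rho\to0$, every row of $\rho((1+\rho)I-P^\sigma)^{-1}$ tends to the stationary law $\mu^\sigma$, which is positive. Suppose the first non-zero gap of $z$ has order $m$. By (1), at every state,

$$V^\pi_\rho-V^{\pi'}_\rho\sim\mu^{\pi'}(s)\,\Delta^\pi_m(z)\,\rho^{m-1}.$$

If there is no such $m$, the difference is zero. Moreover, when $\Delta^\pi_0(z)\ge0$, equation (1) shows that every policy other than $\pi,\pi'$ has smaller gain than $\pi$. The three claims follow. ∎

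**Lemma 4.** *Let $(M(c),\pi,z)$ be duels that depend continuously on $c=(c_0,\dots,c_{m-1})$ in an open neighbourhood of $0$, with $\Delta^\pi_i(z)=c_i$ for $i<m$. If $k\le m$ and $c_0=\dots=c_{k-1}=0$, then $M(c)\in D^n_k$ at every order $n\ge k-2$.*

*Proof.* We may assume $n$ finite. We use induction on $k$, the case $k=0$ being trivial. Suppose that $k<m$, that $c_0=\dots=c_k=0$, and that $n\ge k-1$. Replacing $c_k$ by $\pm\epsilon$ gives two models of $D^n_k$. By Lemma 3, they have no common $n$-optimal policy. Letting $\epsilon\to0$ gives $M(c)\in D^n_{k+1}$. ∎

### 4.2 Shattering at Higher Orders

We want to find duels near an arbitrary model. The difficulty is that biases can be discontinuous at multichain policies: making the kernel positive may change every gap by a large amount. We therefore choose the highest bias first, derive the lower ones from it, and define the rewards last.

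**Lemma 5 (Unfolding).** *Let $M\in\mathcal M$ have mean rewards in $(0,1)$, and let $\pi\in\Pi^\star_\infty(M)$. Let $z$ be a pair whose first non-zero gap is $\Delta^\pi_m(z)=\gamma>0$. There are models $M(\epsilon,c)$, continuous in small $\epsilon\ge0$ and small $c\in\mathbb R^m$, with $M(0,0)=M$ and the following property. For $\epsilon>0$, $(M(\epsilon,c),\pi,z)$ is a duel in which*

$$(\Delta^\pi_0(z),\dots,\Delta^\pi_m(z))=(c,\gamma).$$

The proof is in Appendix B.1.

**Proposition 3.** *Let $k\ge0$. If $\sigma$ is $(k-1)$-optimal but not Blackwell optimal in $M$, then $M$ is a limit of models of $D^{k-1}_k$ in which $\sigma$ is not $(k-1)$-optimal.*

*Proof.* For small $\alpha>0$, the map $r\mapsto\alpha+(1-2\alpha)r$ preserves all optimal sets. So we may assume that mean rewards lie in $(0,1)$.

Let $\pi\in\Pi^\star_\infty(M)$. By (1), some pair $z$ played by $\sigma$ has a non-zero gap. Let $m$ be the order of its first non-zero gap. Since $\sigma$ and $\pi$ share $h_{-1},\dots,h_{k-1}$, we have $\Delta^\pi_i(z)=\Delta^\sigma_i(z)=0$ for $0\le i<k$. Hence $m\ge k$.

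Apply Lemma 5 with $c=0$, except that $c_k=\epsilon$ if $k<m$. By Lemma 4, the resulting model lies in $D^{k-1}_k$. Its first non-zero gap at $z$ has order $k$ and is positive. By Lemma 3, its only $(k-1)$-optimal policy is $\pi\ne\sigma$. Let $\epsilon\to0$. ∎

### 4.3 Proof of the Collapse

*Proof of Theorem 1(1).* By Proposition 2 and monotonicity in $n$, it suffices to show that $D^\infty_{k+1}\subseteq D^{k-1}_{k+1}$. We use induction on $k$. We know that $D^{k-1}_k=D^\infty_k$: this is trivial for $k=0$, and follows from the previous step otherwise. Call this set $D$.

Let $M\in D\setminus D^{k-1}_{k+1}$. There are an open set $U\ni M$ and a policy $\sigma$ that is $(k-1)$-optimal on $U\cap D$. Suppose $\sigma$ failed to be Blackwell optimal at some point of $U\cap D$. Proposition 3 would then give a model of $U\cap D$ where $\sigma$ is not $(k-1)$-optimal, a contradiction. So $\sigma$ is Blackwell optimal on $U\cap D$, and $M\notin D^\infty_{k+1}$. ∎

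The model of Theorem 1(2) is a duel in which $z$ duplicates a pair of $\pi$. It is analysed in Appendix B.2.

## 5 THE WORST-CASE NUMBER OF RETRACTIONS

### 5.1 Gain Optimality

For the gain, the learner can keep a shrinking list of candidates, and recommend the first survivor in a random order. Appendix C.1 shows that this is essentially optimal.

**Proposition 4.** $S(H_A-1)\le\mathsf R_{-1}\le S\ln A$.

### 5.2 Bias Optimality and Return Times

Fix a state $o$, the **hub**. Given a communicating kernel $p$ and **penalties** $\kappa(z)\in[0,1/4]$, define the **hub model** by

$$r(s,a):=\tfrac12+\tfrac14\big(p(o\mid s,a)-\mathbf 1_{s=o}\big)-\kappa(s,a).\tag{2}$$

A pair is **live** if its penalty is zero. We always keep a live action in each state.

Let $u(s)\in[0,\infty]$ be the least mean time to reach $o$ from $s$ using live pairs. Then $u(o)=0$, and $u(s)=1+\min_{a\text{ live}}p(s,a)u$ for $s\ne o$. Every policy that plays minimizers attains $u$ (Puterman, 1994, Section 7.3).

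**Lemma 6.** *In a hub model, suppose that some policy of live pairs returns to $o$ in finite mean time. Then $o$ is recurrent under every bias optimal policy $\pi$. On the recurrent class of $o$, the policy $\pi$ plays only live pairs, and it achieves the least mean return time possible with live pairs. At each state $s\neq o$ of that class, $\pi(s)$ minimizes $p(s,a)u$ among live actions.*

*Proof.* Write $X_t$ and $Z_t$ for the state and the pair at time $t$. For every policy, (2) telescopes:

$$\mathbb E_s\sum_{t=1}^Tr(Z_t)=\frac T2+\frac14\big(\Pr{}_s(X_{T+1}=o)-\mathbf 1_{s=o}\big)-\mathbb E_s\sum_{t=1}^T\kappa(Z_t).$$

So the optimal gain is $1/2$, and a policy is gain optimal exactly when its recurrent pairs are live. For such a policy,

$$h^\pi_0(o)=\tfrac14(f^\pi-1)-\mathbb E_o\sum_{t\ge1}\kappa(Z_t),$$

where $f^\pi$ is the inverse of the mean return time to $o$. The sum vanishes when $f^\pi>0$. Hence bias optimal policies maximize $f^\pi$, which proves all claims but the last.

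Let $u^\pi$ be the hitting times of $o$ under $\pi$. We have $u^\pi\ge u$ on the class of $o$. Since the return time is optimal, $u^\pi=u$ at the successors of $o$. Whenever $u^\pi(s)=u(s)$ at a state $s\ne o$ of the class,

$$u(s)=1+p(s,\pi(s))u^\pi\ge1+p(s,\pi(s))u\ge u(s).$$

So $\pi(s)$ is a minimizer, and $u^\pi=u$ at the successors of $s$. This propagates through the class. ∎

Return times are highly discontinuous: an arbitrarily small probability of entering a trap makes them infinite. We use this to disqualify the best action of a state, then the next best, and so on. We then open the trap, which makes all these actions usable again, and repeat with another trap. Almost every transition probability $p(s'\mid s,a)$ can be made to pay for one retraction in this way.

**Proposition 5.** *Every algorithm consistent at order $0$ satisfies*

$$\sup_{M\in\mathcal M}\Pr{}^M\Big(N\ge\big(1-5/\sqrt S\big)S^2\big(A-\tfrac32\big)\Big)=1 .$$

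The construction is in Appendix C.2.

*Proof of Theorem 2.* Proposition 4 covers $n=-1$. For $n\ge0$, let $\eta\to0$ in Proposition 1 to get the upper bound. An algorithm consistent at order $n\ge0$ is consistent at order $0$, so Proposition 5 gives the lower bound. ∎

### 5.3 Rare Transitions Are Not the Cause

The construction above relies on tiny transition probabilities. Without them, the order of magnitude is unchanged (Appendix C.3).

**Proposition 6.** *Let $S\ge5$ and $\theta>0$. For every algorithm consistent at order $0$, the supremum of $\mathbb E^M[N]$ over models whose transition probabilities are all within $\theta$ of $1/S$ is at least*

$$\frac{A-1}2\Big\lfloor\frac{(S-3)^2}4\Big\rfloor .$$

## 6 CONCLUSION

Stopping cannot distinguish the orders of optimality, but retractions can. Each retraction allowed after a certificate moves the collapse up by one order. In the worst case, almost the entire price of Blackwell optimality is already paid for bias optimality.

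Two questions remain open. For fixed $A$, our bounds leave the coefficient of $S^2$ between $A-3/2$ and $A$. Also, RAZOR is not designed to be computationally efficient, and we do not know whether a practical algorithm attains its bound.

## References

- J. Bochnak, M. Coste and M.-F. Roy (1998). *Real Algebraic Geometry.* Springer.
- V. Boone and B. Gaujal (2023). Identification of Blackwell optimal policies for deterministic MDPs. *AISTATS.*
- V. Boone and A. Tuynman (2025). Towards Blackwell optimality: Bellman optimality is all you can get. arXiv:2510.13476.
- M. de Brecht (2013). Levels of discontinuity, limit-computability, and jump operators. arXiv:1312.0697.
- A. Fiat, R. Karp, M. Luby, L. McGeoch, D. Sleator and N. Young (1991). Competitive paging algorithms. *Journal of Algorithms* 12.
- K. Kelly and C. Mayo-Wilson (2010). Causal conclusions that flip repeatedly and their justification. *UAI.* arXiv:1203.3488.
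- W. Luo and O. Schulte (2005). Mind change efficient learning. *COLT.*
- D. Mourad (2026). A rank for discontinuities of multivalued functions. arXiv:2607.08909.
- M. Puterman (1994). *Markov Decision Processes.* Wiley.
- H. Yu and I. Heidt (2026). Average-reward reinforcement learning for multichain MDPs: a hierarchical decomposition approach. arXiv:2610.10326.

## A DEPTH AND PROOFS OF SECTION 3

### A.1 Proof of Lemma 1

We use two facts (Bochnak et al., 1998, Sections 2.2 and 2.8):

- Sets defined by first-order formulas over the reals are semialgebraic.
- A non-empty semialgebraic set $E$ satisfies $\dim(\overline E\setminus E)<\dim E$.

The value $V^\pi_\rho$ is rational in $(M,\rho)$. For finite $n$, the policy $\pi$ is $n$-optimal if and only if $\liminf_{\rho\downarrow0}\rho^{-n}(V^\pi_\rho-V^\sigma_\rho)\ge0$ for all $\sigma$. This condition is first-order, and so is Blackwell optimality. By induction, each $D^n_k$ is semialgebraic.

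Partition $D^n_k$ into the finitely many sets $E_Q:=\{M\in D^n_k:\Pi^\star_n(M)=Q\}$. The map $\Pi_n^\star$ is not locally constant on $D^n_k$ at any point of $D^n_{k+1}$. Therefore

$$D^n_{k+1}\subseteq\bigcup_Q\big(\overline{E_Q}\setminus E_Q\big).$$

So a non-empty $D^n_k$ has dimension at most $S^2A-k$.

For $\beta\in[0,1]$, the continuous map $(r,p)\mapsto((r+\beta)/2,p)$ preserves optimal sets. By induction on $k$, it sends $D^n_k$ into itself. Varying $\beta$ shows that a non-empty $D^n_k$ contains a segment. Hence $S^2A-k\ge1$. ∎

### A.2 Proof of Proposition 1

Let $M$ be the true model. Let $J$ be the last stage with $\|\hat M_j-M\|>4^{-j}$, or $0$ if there is none. Then $\Pr(J\ge j)\le\eta2^{1-j}$ for $j\geq 1$, and $\mathbb E[J]\le2\eta$.

For $j>J$ we have $M\in B_j$. We also have $B_{j+1}\subseteq B_j$, since a point of $B_{j+1}$ is within $3\cdot4^{-j-1}+4^{-j}<2\cdot4^{-j}$ of $\hat M_j$.

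*Retractions.* After stage $J$, the sequence $k_j$ is non-increasing. While it is constant, $\Pi_j$ can only grow. So there is at most one retraction for each value of $k_j$. Lemma 1 gives $N\le J+S^2A$.

*Consistency.* Let $k^*$ be the depth of $M$. The set $D^n_{k^*+1}$ is closed and the sets $B_j$ shrink to $M$, so eventually $k_j=k^*$. By Definition 3, eventually $\emptyset\ne\Pi_j\subseteq\Pi^\star_n(M)$.

*Certificates.* Choose $j_\delta\geq1$ with $\eta2^{1-j_\delta}\le\delta$. Let $\tau_\delta$ be the time of the first stage $j\ge j_\delta$ with $k_j\le k$ and $\Pi_j\ne\emptyset$. The recommendation at that time lies in $\Pi_j$. On the event $J<j_\delta$, at most one later retraction occurs for each value below $k_j$, so $N_{\tau_\delta}\le k$. Finally, if $k^*\le k$, the previous paragraph shows that $\tau_\delta<\infty$ almost surely. ∎

### A.3 Proof of Lemma 2

Couple the runs in two models step by step, with the same internal randomness. This shows that, for fixed $T$, the law of the run up to time $T$ is continuous in the model for total variation. Both $\varphi_k$ and $\psi$ are thus increasing limits of continuous functions, hence lower semicontinuous.

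In the model $M_{i,j}$, the event $\hat\pi_T\in Q_i$ is almost surely followed by a retraction at a time $t\geq T$. Otherwise the error probability would not vanish.

Let $E_T$ be the event that $\tau\le T$ and at least $k$ retractions occur in $[\tau,T)$. Let $N^{<T}$ count the retractions before $T$. By continuity,

$$\liminf_j\varphi_{k+1}(M_{i,j})\ge\Pr{}^M(E_T,\ \hat\pi_T\in Q_i),$$

$$\liminf_j\psi(M_{i,j})\ge\mathbb E^M[N^{<T}]+\Pr{}^M(\hat\pi_T\in Q_i).$$

Average over $i$ and let $T\to\infty$. By consistency, $\Pr^M(\hat\pi_T\in\bigcup_iQ_i)\to1$, and both bounds follow. ∎

## B DUELS AND PROOFS OF SECTION 4

### B.1 Proof of Lemma 5

Write $z=(s,a)$. Let $P$, $g$, $h_i$ and $\Delta_i$ be the matrix, gain, biases and gaps of $\pi$ in $M$. With $d:=p(s,\pi(s))-p(z)$, we have $\Delta_i(z)=dh_i$ for $i\ge1$.

*Step 1: independence.* For $0\le j,l\le m-1$,

$$d(P-I)^lh_{m+j}=\Delta_{m+j-l}(z).$$

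This equals $0$ when $j<l$, and $\gamma$ when $j=l$. So the $m$ rows $d(P-I)^l$ are linearly independent.

*Step 2: the new biases.* Let $p_\epsilon(\cdot\mid z'):=(1-\epsilon)p(\cdot\mid z')+\epsilon/S$ for every pair $z'$, and define $P_\epsilon$ and $d_\epsilon$ accordingly. Let $L_\epsilon$ be the matrix whose $i$-th row is $d_\epsilon(P_\epsilon-I)^{m-i}$, for $1\le i\le m$. By Step 1, it has full row rank for small $\epsilon$.

Put $c_m:=\gamma$ and

$$v:=h_m+L_\epsilon^\top(L_\epsilon L_\epsilon^\top)^{-1}\big((c_1,\dots,c_m)^\top-L_\epsilon h_m\big).$$

When $m=0$, take $v:=h_0$. Set $v_i:=(P_\epsilon-I)^{m-i}v$ for $0\le i\le m$.

These vectors are continuous in $(\epsilon,c)$, and $d_\epsilon v_i=c_i$ for $1\le i\le m$. At $(\epsilon,c)=(0,0)$ the correction term in $v$ vanishes, so $v_i=h_i$.

*Step 3: the new rewards.* Define $M(\epsilon,c):=(r',p_\epsilon)$ by

$$r'(x,b):=g+v_0(x)-p_\epsilon(x,b)v_0-\kappa(x,b).$$

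Here $\kappa:=0$ on the pairs of $\pi$, $\kappa(z):=c_0$, and $\kappa:=\Delta_0+\epsilon$ on all other pairs. Then $M(0,0)=M$, and $r'$ stays in $(0,1)$ for small $(\epsilon,c)$.

*Step 4: the new gaps.* Let $\epsilon>0$, and let $h'_i$ be the biases of $\pi$ in the new model. The reward vector of $\pi$ is $g+(I-P_\epsilon)v_0$. So its gain is $g$, and $h'_0-v_0$ is constant.

Suppose that $h'_{i-1}-v_{i-1}$ is constant, with $i\le m$. It equals $(P_\epsilon-I)(h'_i-v_i)$, so multiplying by the stationary law shows that it is zero. By irreducibility, $h'_i-v_i$ is constant.

Gaps are unaffected by these constants. The new gaps of order $0$ are therefore $\kappa$, which is positive at every pair other than $z$ not played by $\pi$. For $1\le i\le m$, the new gap of $z$ is $d_\epsilon h'_i=d_\epsilon v_i=c_i$. ∎

### B.2 Proof of Theorem 1(2)

Let $u_1,\dots,u_{S-1}$ be an orthonormal basis of $\mathbf 1^\perp$. Take small distinct numbers $\lambda_i$ and a small $\alpha>0$. Give a fixed policy $\pi$ the matrix and rewards

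$$P=\tfrac1S\mathbf 1\mathbf 1^\top+\sum_i\lambda_iu_iu_i^\top,\qquad r^\pi=\tfrac12\mathbf 1+\alpha\sum_iu_i .$$

Then $h_m=\alpha(-1)^m\sum_i(1-\lambda_i)^{-m-1}u_i$ for $m\ge0$. By Vandermonde's determinant, $\mathbf 1,h_1,\dots,h_{S-1}$ form a basis.

Fix a pair $z=(s,a)$ not played by $\pi$. Give every other such pair $(x,b)$ the row $P(x)$ and the reward $r^\pi(x)-1/4$. For small $c=(c_0,\dots,c_{S-1})$, let $d$ be the row vector with $d\mathbf 1=0$ and $dh_i=c_i$ for $1\le i<S$. Put

$$p(z):=P(s)-d,\qquad r(z):=r^\pi(s)+dh_0-c_0 .$$

This defines duels $M(c)$ with $\Delta^\pi_i(z)=c_i$ for $0\le i<S$. By Lemma 4, $M(0)\in D^n_{n+2}$ for $n\le S-2$.

It remains to bound the depth from above. Gains and gaps are continuous on models with positive kernels. So $M(0)$ has an open neighbourhood $U$ of duels in which only $\pi$ and $\pi'$ can be gain optimal.

We claim that, for $j\le n+2$, the gaps of $z$ of orders below $j$ vanish on $U\cap D^n_j$. This is trivial for $j=0$. Assume it for some $j\le n+1$, and take a point of $U\cap D^n_j$ with $\Delta^\pi_j(z)\ne0$. This gap keeps its sign nearby. By Lemma 3, one of $\pi,\pi'$ is then $n$-optimal on a neighbourhood of the point in $D^n_j$. So the point is not in $D^n_{j+1}$, which proves the claim.

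By Lemma 3 again, $\pi$ is $n$-optimal throughout $U\cap D^n_{n+2}$. Hence $M(0)\notin D^n_{n+3}$. The statement on certifiability follows from Proposition 2 and monotonicity in $n$. ∎

## C RETRACTION BOUNDS AND PROOFS OF SECTION 5

Each lower bound below is a finite sequence of perturbations. The size of each one is chosen after the previous ones, and can be arbitrarily small. Some perturbations force a retraction through Lemma 2. The others lose an arbitrarily small amount of $\varphi_k$ and $\psi$, by lower semicontinuity. We take $\tau=1$ throughout.

### C.1 Proof of Proposition 4

*Lower bound.* Start with uniform transitions and all mean rewards equal to $1/2$. We will lower some rewards, keeping at least one action of reward $1/2$ in each state. The gain optimal policies are then exactly those that play such actions everywhere.

Suppose a state has $\ell\ge2$ such actions. Let $Q_i$ be the set of policies that play the $i$-th one there. Lowering the reward of that action slightly excludes $Q_i$, so Lemma 2 adds $1/\ell$ to $\psi$. Summing over $\ell=A,\dots,2$ and over states gives $S(H_A-1)$.

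*Upper bound.* Let $G(M)$ be the set of policies $\pi$ for which some $g\in[0,1]$ and $h\in\mathbb R^S$ satisfy

$$g+h(s)\ge r(s,a)+p(s,a)h\quad\text{for all }(s,a),\text{ with equality when }a=\pi(s).$$

This set contains the Blackwell optimal policies. By telescoping, all its elements are gain optimal.

The set $\{M:\pi\in G(M)\}$ is closed in $\mathcal M$. To see this, let $M_i\to M\in\mathcal M$, with witnesses $(g_i,h_i)$ normalized by $\min h_i=0$. Suppose the $h_i$ were unbounded. Then a subsequence of $h_i/\max h_i$ would converge to a non-constant $v$ with $v(s)\ge p(s,a)v$ for all pairs. No action could leave the set of minimizers of $v$, which is impossible in a communicating model. So the witnesses are bounded, and we can pass to the limit.

Now draw a uniformly random order on $\Pi$, independent of the exploration. Use the stages of Section 3.1, with

$$G_0:=\Pi,\qquad G_j:=\bigcup_{M'\in B_j}G(M').$$

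At stage $j\ge0$, recommend the first element of $G_j$, if there is one. By closedness, $G_j=G(M)$ eventually. So the algorithm is consistent.

Condition on the observations. If $\emptyset\ne G_j\subseteq G_{j-1}$, the probability of a retraction at stage $j$ is

$$1-\frac{|G_j|}{|G_{j-1}|}\le\ln\frac{|G_{j-1}|}{|G_j|}.$$

With $J$ as in Appendix A.2, this applies to every $j\ge1$ when $J=0$, and to every $j\ge J+2$ otherwise. At most $2J$ stages are excluded. Summing gives $\mathbb E[N]\le\ln|\Pi|+2\,\mathbb E[J]\le S\ln A+4\eta$. Let $\eta\to0$. ∎

### C.2 Proof of Proposition 5

The claim is trivial for $S\le25$, so let $S>25$. Set $q:=\lceil\sqrt S/2\rceil$.

**The initial model.** The states are the hub $o$, entrances $\mathrm{in}_1,\dots,\mathrm{in}_q$, exits $\mathrm{out}_1,\dots,\mathrm{out}_q$, and $w:=S-2q-1$ **workers**. Split the workers as evenly as possible into groups $W_1,\dots,W_q$.

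Every action of $o$ leads to a uniformly random entrance. Every other state has one **spare** action, which is a self-loop, and $A-1$ **main** actions, which follow the arrows

$$\mathrm{in}_i\ \longrightarrow\ \text{a uniform element of }W_i\ \longrightarrow\ \mathrm{out}_i\ \longrightarrow\ o .$$

All pairs are initially live. Rewards are always given by (2).

**The moves.** We use three kinds of arbitrarily small perturbation.

- To *penalize* a pair $z$ is to set $\kappa(z)=\epsilon$.
- To *leak* $z$ to a state $y$ is to replace $p(z)$ by $(1-\epsilon)p(z)+\epsilon e_y$, where $e_y$ is the point mass at $y$.
- To *open* a state is to leak its spare action to $o$.

Supports only grow, so all models are communicating.

**The schedule.** For $i=1,\dots,q$:

1. Penalize the main actions of $\mathrm{out}_i$, and open $\mathrm{in}_i$.
2. For each $y\in W_i$ in turn, play *round $y$*, described below, and then open $y$.
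3. Open $\mathrm{out}_i$, and penalize the spare action of $\mathrm{in}_i$.

During round $y$, the **trap** $\mathcal T$ consists of $\mathrm{out}_i$ and the unopened workers of $W_i$. It contains $y$. A pair at a state outside $\mathcal T$ is **usable** if it is live, it is not a pure self-loop, and its support avoids $\mathcal T$.

In round $y$, take each worker $s\notin W_i$ in turn. While $s$ has at least two usable actions, do the following.

- **(a)** Choose a live action $a$ minimizing $p(s,a)u$. Leak every other minimizer to $s$ itself.
- **(b)** Leak $(s,a)$ to $y$.

We check the following facts by induction along the schedule. Fact 3 shows in particular that rounds only modify usable pairs, so they never touch an unopened spare action.

**Fact 1: $u=\infty$ on $\mathcal T$.** The only live action of $\mathrm{out}_i$ is a self-loop. At an unopened worker of $W_i$, the spare action is a self-loop, and every main action reaches $\mathrm{out}_i$ with positive probability.

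**Fact 2: every state outside $\mathcal T$ has a usable action.** Each leak made before round $y$ points to $o$, to its own state, or to a worker that has since been opened. So no such leak enters $\mathcal T$ from outside. At the start of the round, the usable actions are therefore as follows.

| State | Usable actions |
|---|---|
| $o$ | all |
| $\mathrm{in}_j$, $j\ne i$ | main |
| $\mathrm{in}_i$, and opened workers of $W_i$ | spare |
| $\mathrm{out}_j$, $j<i$ | spare |
| $\mathrm{out}_j$, $j>i$ | main |
| workers of $W_j$, $j<i$ | all $A$ |
| workers of $W_j$, $j>i$ | the $A-1$ main ones |

Step (a) does not affect usability. Step (b) removes exactly one usable action, and never the last one of a state.

**Fact 3: $u<\infty$ outside $\mathcal T$, and minimizers there are usable.** A policy of usable actions never enters $\mathcal T$. At each state other than $o$, it has positive probability of following an arrow or of jumping to $o$. So it reaches $o$ in finite mean time.

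At a state $s\notin\mathcal T\cup\{o\}$, a minimizer satisfies $p(s,a)u=u(s)-1<\infty$. By Fact 1 its support avoids $\mathcal T$, and it cannot be a pure self-loop.

**Fact 4: every bias optimal policy plays a minimizer at every worker outside $W_i$.** By Fact 3, Lemma 6 applies. The recurrent class of $o$ contains all entrances. At $\mathrm{in}_j$ with $j\ne i$, the policy plays a minimizer, which is usable and hence a main action. So the class contains $W_j$, and Lemma 6 gives the claim.

**Each step (b) forces a retraction.** Step (a) leaves $u$ unchanged. Indeed, it only adds waiting time, and it does not affect an optimal policy that plays $a$ at $s$. It raises $p(s,b)u$ from $u(s)-1$ to $u(s)-1+\epsilon$ for every other minimizer $b$. By Fact 4, every bias optimal policy now plays $a$ at $s$.

After step (b), the action $a$ is not usable, so no bias optimal policy plays it. Lemma 2 thus applies with $\ell=1$. If $L$ is the total number of steps (b), we obtain $\sup_M\Pr^M(N\ge L)=1$.

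**Counting.** Take two workers in different groups. The round of the later one performs $A-1$ steps (b) at the earlier one. The round of the earlier one performs $A-2$ at the later one. Each worker has at least $w-w/q-1$ workers outside its group, so

$$L\ge\big(A-\tfrac32\big)\,w\,\big(w-w/q-1\big).$$

We have $w\ge S-\sqrt S-3$ and $w/q\le2\sqrt S$. For $S>25$, it follows that

$$w(w-w/q-1)\ge(S-\sqrt S-3)(S-3\sqrt S-4)\ge S^2-4S^{3/2}-4S\ge S^2-5S^{3/2}.\qquad∎$$

### C.3 Proof of Proposition 6

We use hub models with $p(z)=\frac1S\mathbf 1^\top+\xi(z)$, where the rows $\xi(z)$ are small and sum to zero. Suppose that a vector $v$ solves

$$v(s)=\mathbf 1_{s=o}+\max_{a\text{ live}}\xi(s,a)v\quad\text{for all }s,\tag{3}$$

and let $\bar v$ be its mean. A policy $\pi$ of live pairs satisfies $\mathbf 1_{\{o\}}+P^\pi v-v\le\bar v$. Multiplying by its stationary law, which is positive, gives $\mu^\pi(o)\le\bar v$. Equality holds exactly when $\pi$ attains the maximum in (3) at every state. By Lemma 6, every bias optimal policy does so.

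**The initial model.** The states are $o$, a state $b$, gates $y_0,\dots,y_m$, and $m'$ test states. We choose $m+m'=S-3$ with $mm'=\lfloor(S-3)^2/4\rfloor$. Actions are numbered $1,\dots,A$, and all are initially live.

Fix a small $\lambda>0$. Set $\xi=0$ at $o$ and $b$. For each gate $y_i$ and each test state $s$, set

$$\xi(y_i,a):=\lambda a\,(e_o-e_b),\qquad\xi(s,a):=\lambda a\,(e_{y_0}-e_b)-\lambda^2\tfrac{a(a+1)}2\,(e_o-e_b).$$

Let $x_i$ be the largest live action at $y_i$. No row $\xi(z)$ involves a test state, so (3) is solved by $v(o)=1$, $v(b)=0$ and $v(y_i)=\lambda x_i$, with the values at test states read off from (3). At a test state,

$$\xi(s,a)v=\lambda^2\big(ax_0-\tfrac{a(a+1)}2\big).$$

For $x_0\ge2$, the maximizers are $x_0-1$ and $x_0$. Every other action is worse by at least $\lambda^2$.

**The schedule.** Take $x=A,A-1,\dots,2$ in turn. At the start of step $x$, all the $x_i$ equal $x$. For $i=1,\dots,m$:

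1. For each test state $s$ in turn, add $\pm\epsilon\big(e_{y_i}-e_b-\lambda(x-1)(e_o-e_b)\big)$ to $\xi(s,x)$.
2. Penalize action $x$ at $y_i$.

Finish step $x$ by penalizing action $x$ at $y_0$.

The perturbation in item 1 changes $\xi(s,x)v$ by $\pm\epsilon\lambda(x_i-x+1)$. While $x_i=x$, it breaks the tie between $x$ and $x-1$ at $s$, in either direction, and affects no other state. So Lemma 2 applies with $\ell=2$.

After item 2, we have $x_i=x-1$. All these changes then vanish, and the ties are restored at every test state.

Perturbations from earlier values of $x$ only concern actions larger than the current $x$. If their total size is small enough, these actions remain non-maximal, thanks to the margin $\lambda^2$. For small $\lambda$ and small perturbations, all transition probabilities stay positive and within $\theta$ of $1/S$.

Lemma 2 is applied $(A-1)mm'$ times, and each application adds $1/2$ to $\psi$. ∎
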